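# ONE PRIOR FOR ALL SAMPLE SIZES: UNIVERSAL MODEL SELECTION BY BAYES' RULE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Progressive mixtures control the Kullback risk by averaging Bayesian estimators over the sample size, and the result is no longer Bayesian. We prove that a suitable choice of prior can replace this averaging. Given any sequence of density estimators, there is a single prior whose ordinary Bayesian estimator does almost as well at every sample size $N$. Its risk is at most a universal constant times a weighted mean of the given risks, plus a term of order $1/N$. The comparison holds distribution by distribution, over any prescribed increasing sequence of compact sets of densities with uniformly integrable entropy.

As a consequence, one prior attains the minimax Kullback rates, down to order $1/N$, of any countable family of models with finite minimax risks decreasing regularly to zero. No entropy estimate and no bound on likelihood ratios is needed.

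The same method gives posterior concentration at any achievable polynomial rate, for an arbitrary distance.

*Key words and phrases.* Bayesian Density Estimation, Complete Class Theorems, Mean Kullback Risk, Progressive Mixtures, Posterior Concentration.

## 1. Introduction

This paper asks how much is lost in density estimation by insisting on Bayes' rule. By a Bayesian estimator we mean the predictive density of a proper prior, chosen once, before the first observation, and updated with the full likelihood.

For a fixed sample size, decision theory says that essentially nothing is lost: Bayesian rules and their limits form a complete class (Wald [16], and [2] for Gaussian predictive densities). But the prior then depends on the sample size.

For the sum of the risks over growing samples, that is, the redundancy, very little is lost either. The redundancy of a Bayesian mixture is controlled by the prior mass near the truth (Barron [1]). On a finite alphabet, Ryabko [14] proved that any predictor is matched by a mixture up to $O(\log N)$.

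Neither result bounds the risk of one prior at each sample size. Grünwald and Kotłowski [7] posed the passage from cumulative to individual risks as an open problem. The usual way round it is to average the predictive densities over the sample size. This gives the progressive mixture of Catoni [3] and Yang [17], and the minimax estimators of Yang and Barron [18]. For the posterior itself, the theory of Ghosal, Ghosh and van der Vaart [6] gives Hellinger rates under entropy and prior mass conditions, and builds priors from bracketing entropy bounds. These rates do not in general imply Kullback bounds. For other losses the testing method has intrinsic limits [9], and natural priors may miss rates that simple estimators attain [13].

Our main result, theorem 2.1, is a complete class theorem, up to constants, which is uniform in the sample size. To our knowledge it is the first of this kind. Section 7 deduces a universal model selection rule which is a true Bayesian estimator, and the existence of adaptive minimax priors. Sections 8 and 9 treat other losses.

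The proof has three parts.

- A maximal inequality shows that, on average under its own prior, a Bayesian estimator remains good at all later sample sizes at once.
- Each density in the support of the prior receives a small contamination. The absence of contaminated observations tells the posterior roughly how large the sample is. This lets one prior serve different purposes at different sample sizes.
- A fixed point argument turns a bound on the prior average, valid for all priors, into a pointwise bound for one prior.

Our results have three limitations compared with [3]. The observations are i.i.d. and not merely exchangeable, the leading constant is not one, and the prior is not explicit.

## 2. A universal prior for the Kullback risk

Let $(\mathcal X,\mathcal B,\mu)$ be a probability space which has sets of arbitrarily small positive measure. This excludes only finite unions of atoms. All distributions will have densities with respect to $\mu$, written in lower case. The Kullback divergence is
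$$H(P,Q)=\int p\log\frac pq\,d\mu=\int\varphi(p,q)\,d\mu,\qquad \varphi(z,u)=z\log\frac zu-z+u\ \ge 0 .$$
An estimator $Q_n$ is a jointly measurable probability density $q_n(\cdot\mid x_1^n)$.

Let $\Theta$ be a Polish space and let $\theta\mapsto p_\theta$ be a continuous map into the probability densities of $L^1(\mu)$. We always take jointly measurable versions of such maps. Under $E_\theta$ the observations $X_1,X_2,\dots$ are i.i.d. with law $P_\theta$. A subset $\Theta'\subset\Theta$ will be called *tame* if it is relatively compact and
$$\lim_{\lambda\to\infty}\ \sup_{\theta\in\Theta'}\int p_\theta\,(\log p_\theta-\lambda)_+\,d\mu=0. \tag{1}$$
For instance, (1) holds when the densities are bounded in $L^2(\mu)$. Lemma 7.1 will show that tameness is automatic in minimax problems.

A prior is a finite non-zero measure $\Pi$ on a Polish space $T$ which indexes probability densities $f_t$. Its normalisation plays no role. Its Bayesian estimator $B_n$ has density
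$$b_n(y\mid x_1^n)=\frac{m_{n+1}(x_1^n,y)}{m_n(x_1^n)},\qquad m_n(x_1^n)=\int\prod_{j=1}^n f_t(x_j)\,\Pi(dt).$$

Fix a real number $a\ge2$. The letter $C$ denotes constants which depend only on $a$, so they are universal if we take $a=2$. For a non-negative sequence $u=(u_n)$ put
$$\langle u\rangle_N=\frac1N\sum_{n=1}^N\Big(\frac nN\Big)^{a-1}u_n .$$

**Theorem 2.1.** *Let $\Theta_1\subset\Theta_2\subset\cdots$ be tame subsets of $\Theta$. Let $(Q_n)_{n\ge1}$ be arbitrary estimators, with risks $R_n(\theta)=E_\theta H(P_\theta,Q_n)\in[0,\infty]$. There is a prior on probability densities such that, for every $N\ge1$ and every $\theta\in\Theta_N$,*
$$E_\theta\max_{N\le n\le 2N}H(P_\theta,B_n)\ \le\ C\Big(\langle R(\theta)\rangle_N+\frac1N\Big). \tag{2}$$

*Remark 2.1.* If $u_n$ is regularly varying with index $-s>-a$, then $\langle u\rangle_N=O(u_N)$. Thus all the usual rates, down to $1/N$, are kept without a logarithmic loss, and the rate may depend on $\theta$. The sets $\Theta_N$ may be constant, or may grow as fast as we please.

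*Remark 2.2.* Let $(Q_n)$ be the predictive distributions of a code. Then $N\langle R(\theta)\rangle_N$ is at most its redundancy on $N+1$ letters. Apply this to the mixture code of any prior $\Pi_0$, and use the redundancy bound of [1]. We get another prior for which
$$E_\theta H(P_\theta,B_N)\le C\inf_{\delta>0}\Big\{\delta+\frac{1-\log\Pi_0\{Q:H(P_\theta,Q)\le\delta\}}{N}\Big\},\qquad\theta\in\Theta_N .$$
Here $\Pi_0$ is normalised. Section 6 shows that $\Pi_0$ itself need not satisfy this bound.

*Remark 2.3.* The prior charges densities $(1-\varepsilon_k)p+\varepsilon_kg_k$, where $p$ is one of the $p_\theta$ or the constant $1$, the $g_k$ are fixed, and $\varepsilon_k\to0$. Section 9 treats priors carried by the model itself.

The proof occupies sections 3 to 5.

## 3. A maximal inequality for Bayesian estimators

The next lemma comes from Doob's stopping argument. Its quadratic analogue goes back to Dubins and Schwarz [4], and related entropy inequalities appear in [8].

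**Lemma 3.1.** *Let $Y\ge0$ be integrable, let $\mathcal F_0\subset\dots\subset\mathcal F_r$ be sigma algebras, and let $M_n=E(Y\mid\mathcal F_n)$. Then*
$$E\max_{0\le n\le r}\varphi(Y,M_n)\le2\,E\varphi(Y,M_0).$$

*Proof.* Let $U=\max_nM_n$ and $V=\min_nM_n$. Both are integrable, and $Y=0$ almost surely on $\{V=0\}$. Since $\varphi(Y,\cdot)$ is convex and non-negative, the maximum is at most $\varphi(Y,U)+\varphi(Y,V)$. From $\partial\varphi/\partial u=1-z/u$ we get
$$\varphi(Y,U)+\int_0^\infty\frac Y\lambda\mathbf 1(M_0<\lambda\le U)\,d\lambda=\varphi(Y,M_0)+(U-M_0),$$
$$\varphi(Y,V)+(M_0-V)=\varphi(Y,M_0)+\int_0^\infty\frac Y\lambda\mathbf 1(V\le\lambda<M_0)\,d\lambda .$$
Stopping the martingale when it first crosses $\lambda$ gives
$$E[Y\mathbf 1(M_0<\lambda\le U)]\ge\lambda P(M_0<\lambda\le U),$$
$$E[Y\mathbf 1(V\le\lambda<M_0)]\le\lambda P(V\le\lambda<M_0).$$
So the first integral has mean at least $E(U-M_0)$, and the second has mean at most $E(M_0-V)$. Hence $E\varphi(Y,U)$ and $E\varphi(Y,V)$ are both at most $E\varphi(Y,M_0)$. □

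Write $E_t$ for the expectation when the observations are i.i.d. with law $F_t=f_t\mu$.

**Proposition 3.1.** *Let $\Pi$ be a prior and let $N\le N'$. For any event $A$ and any estimator $Q$ which depend only on $X_1^N$,*
$$\int E_t\Big[\mathbf 1_A\max_{N\le n\le N'}H(F_t,B_n)\Big]\Pi(dt)\le2\int E_t\big[\mathbf 1_AH(F_t,Q)\big]\Pi(dt).$$

*Proof.* Normalise $\Pi$ and draw $t$ from it. For $\mu$-almost every $y$, the variable $Y=\mathbf 1_Af_t(y)$ is integrable, and $E(Y\mid X_1^n)=\mathbf 1_Ab_n(y\mid X_1^n)$ for $n\ge N$. Apply lemma 3.1 and integrate in $y$. This proves the claim for $Q=B_N$. Moreover $B_N$ minimises the conditional mean of $H(F_t,Q)$ given $X_1^N$. □

We will also have to remove a contamination from the first argument of $H$.

**Lemma 3.2.** *If $f=(1-\varepsilon)p+\varepsilon g$, where $p,g$ are densities and $0<\varepsilon\le1/4$, then $H(P,B)\le2H(F,B)+3\varepsilon$ for every distribution $B$.*

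*Proof.* Assume that $H(F,B)<\infty$. Let $u=(1-\varepsilon)p/f$, with $u=0$ where $f=0$. Put
$$s=\int(1-u)b\,d\mu,\qquad h=\int p\log\frac p{ub}\,d\mu .$$
Then $h\ge H(P,B)$, and Jensen's inequality gives $h\ge-\log(1-s)\ge s$. Using Jensen's inequality again,
$$H(F,B)=(1-\varepsilon)\big(h+\log(1-\varepsilon)\big)+\varepsilon\int g\log\frac{\varepsilon g}{(1-u)b}\,d\mu\ \ge\ (1-\varepsilon)h-\varepsilon+\varepsilon\log\frac\varepsilon s .$$
As $\varphi(\varepsilon,s/4)\ge0$, the right hand side is at least $(1-\varepsilon)h-s/4-\varepsilon\log4\ge h/2-\varepsilon\log4$. □

## 4. From prior averages to pointwise bounds

We use the lemma of Knaster, Kuratowski and Mazurkiewicz, in the form given by Fan [5]. Let $e_1,\dots,e_r$ be points and $K_1,\dots,K_r$ closed sets of a Hausdorff topological vector space. If, for every $J\subset\{1,\dots,r\}$, the convex hull of $\{e_j:j\in J\}$ lies in $\bigcup_{j\in J}K_j$, then the $K_j$ have a common point. Our use of it is close to Levin's construction of neutral measures [10].

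Let $\mathcal M(T)$ be the space of finite non-negative measures on $T$, with the weak topology.

**Lemma 4.1.** *Let $S\subset T$ and $\beta>0$. Let $c:S\to[1,\infty)$ have relatively compact level sets $\{c\le\lambda\}$. Let $L(t,\cdot):\mathcal M(T)\to[0,\infty]$ be lower semicontinuous for each $t\in S$. Assume that*
$$\int L(t,\nu)\,\nu(dt)\le\beta+\int c\,d\nu \tag{3}$$
*for every $\nu$ carried by a finite subset of $S$. Then there is $\nu\in\mathcal M(T)$ with $\nu(T)\le\beta$ and $L(t,\nu)\le2c(t)$ for all $t\in S$.*

*Proof.* We may assume $S\ne\emptyset$. Put $e_t=\beta\delta_t/c(t)$. A convex combination $\nu$ of these measures satisfies $\int c\,d\nu=\beta$, so $\nu(T)\le\beta$ and $\nu(c>\lambda)\le\beta/\lambda$. By Prokhorov's theorem, the closed convex hull $K$ of the $e_t$ is compact.

The sets $K_t=\{\nu\in K:L(t,\nu)\le2c(t)\}$ are compact. If $\nu$ is a convex combination of $e_{t_1},\dots,e_{t_r}$, then (3) reads $\int L(t,\nu)\,\nu(dt)\le\int2c\,d\nu$. Hence $\nu$ belongs to one of the $K_{t_j}$. So every finite family of sets $K_t$ has a common point, and therefore the whole family has one. □

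The required semicontinuity comes from the following lemma.

**Lemma 4.2.** *Let $t\mapsto f_t$ be continuous in $L^1(\mu)$. Let $P$ be a distribution, and let $\nu_0$ be a prior whose densities $m_n$ are positive $P^{\otimes n}$-almost surely. Let $\nu_j\to\nu$ weakly, and let $B_n^j$ and $B_n$ correspond to the priors $\nu_0+\nu_j$ and $\nu_0+\nu$. Then, along a subsequence, $P$-almost surely and for all $n$,*
$$H(P,B_n)\le\liminf_jH(P,B_n^j).$$
*The subsequence can be chosen so that the posterior means of a given bounded continuous function $\psi$ on $T$ also converge almost surely.*

*Proof.* The maps $t\mapsto f_t^{\otimes n}$ and $t\mapsto\psi(t)f_t^{\otimes n}$ are bounded and continuous into $L^1(\mu^{\otimes n})$. By Skorokhod's representation and dominated convergence, their integrals against $\nu_0+\nu_j$ converge in norm. Along a diagonal subsequence they converge almost everywhere for all $n$. The limiting denominators are positive $P$-almost surely, so the posterior means and the predictive densities converge. Fatou's lemma, applied to $\varphi(p,b_n^j)$, ends the proof. □

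By Fatou's lemma once more, the mean of any non-negatively weighted sum of maxima of these losses is lower semicontinuous in $\nu$. The same is true for squared posterior means, and on any fixed event.

## 5. Construction of the prior

We now prove theorem 2.1. Put $\varepsilon_k=2^{-k-3}$ for $k\in\mathbb N=\{0,1,\dots\}$.

*The contaminated densities.* Let $Z_0\supset Z_1\supset\cdots$ be sets of positive $\mu$-measure. They will be chosen at the end, and no constant will depend on them. Define probability densities $g_k$ by
$$\varepsilon_kg_k=\sum_{l\ge k}2^{-l-4}\,\frac{\mathbf 1_{Z_l}}{\mu(Z_l)} .$$
Add to $\Theta$ an isolated point $o$, with $p_o=1$. For $t=(\theta,k)\in T=(\Theta\cup\{o\})\times\mathbb N$ let
$$f_t=(1-\varepsilon_k)p_\theta+\varepsilon_kg_k .$$
We look for a prior of the form $\Pi=\delta_{(o,0)}+\nu$. Every such prior satisfies $m_n\ge(7/8)^n$.

By (1), we can choose integers $i_0<i_1<\cdots$ such that
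$$i_l\ge2l+2,\qquad i_l\ge\sup\{H(P_\theta,\mu):\theta\in\Theta_{2^{l+1}}\}.$$
Let $l(i)$ be the least $l$ with $i\le i_l$. Then $l(i)\le i/2$ and $l(i)\to\infty$. Let $A_i$ be the event that none of the first $2^i$ observations falls in $Z_{l(i)}$.

If $k\ge l(i)$, then $f_t=(1-\varepsilon_k)p_\theta$ outside $Z_{l(i)}$. For any function $\xi\ge0$ of the first $2^i$ observations we thus have
$$E_t[\mathbf 1_{A_i}\xi]\le e^{-2^{i-k}/8}\,E_\theta\xi\qquad(k\ge l(i)). \tag{4}$$
If $k\le l(i)$, then $F_t(Z_{l(i)})\ge\varepsilon_{l(i)}$, so that
$$E_t\mathbf 1_{A_i}\le e^{-2^{i/2}/8}\qquad(k\le l(i)). \tag{5}$$

*The competing estimators.* We use Catoni's theorem [3, theorem 2.1] in the i.i.d. case. Take countably many estimators computed from $K$ observations, and a probability $\pi$ on their indices. Their progressive mixture, which uses $n\ge K$ observations, has for every $m$ a risk at most
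$$\text{(risk of the $m$th estimator)}+\frac{\log(1/\pi(m))}{n-K+1}. \tag{6}$$

Let $\bar Q_j$ be the average of the $Q_n$ over $2^{j-1}<n\le2^j$, and let $r_j(\theta)$ be the average of their risks. By convexity, $\bar Q_j$ has risk at most $r_j(\theta)$. Put $G_0=Q_1$. For $i\ge1$, let $G_i$ be the progressive mixture of $\bar Q_0,\dots,\bar Q_{i-1}$, with $n=2^i$, $K=2^{i-1}$ and weights $\pi(j)\ge2^{j-i}$. Then
$$E_\theta H(P_\theta,G_i)\le r_j(\theta)+2^{-j}\qquad\text{for }0\le j\le(i-1)_+ . \tag{7}$$

Let $\bar g_i$ be the density proportional to $\sum_k2^{-|k-i|}g_k$, so that $\bar g_i\ge2^{-|k-i|}g_k/3$. Put
$$\tilde G_i=(1-\varepsilon_i)\big[(1-\varepsilon_i)G_i+\varepsilon_i\mu\big]+\varepsilon_i\,\bar g_i\mu .$$
By the log-sum inequality, $H(F_t,\tilde G_i)$ is at most the sum of three terms.

- The first is $H(P_\theta,(1-\varepsilon_i)G_i+\varepsilon_i\mu)$. It is bounded both by $H(P_\theta,G_i)+2^{-i}/7$ and by $H(P_\theta,\mu)+i+3$.
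- The second is the divergence between the Bernoulli laws with parameters $\varepsilon_k$ and $\varepsilon_i$. It is at most $(\varepsilon_k-\varepsilon_i)^2/(\varepsilon_i(1-\varepsilon_i))\le2^{-i}(1+4^{i-k})/7$.
- The third is $\varepsilon_k\log(3\cdot2^{|k-i|})\le2^{-i}(1+4^{i-k})/4$.

Hence, for every sample,
$$H(F_t,\tilde G_i)\le\min\big\{H(P_\theta,G_i),\,H(P_\theta,\mu)+i+3\big\}+2^{-i}(1+4^{i-k}). \tag{8}$$

*The averaged inequality.* Let $S$ be the set of $t=(\theta,k)$ such that $\theta\in\Theta_{2^{k+1}}$ and $r_0(\theta),\dots,r_k(\theta)$ are finite. Let $I_k=\{2^k,\dots,2^{k+2}\}$, and define
$$L(t,\nu)=2^{ak}\,E_\theta\Big[\mathbf 1_{A_k}\max_{n\in I_k}H(P_\theta,B_n)\Big],$$
where $B_n$ corresponds to $\Pi=\delta_{(o,0)}+\nu$. By lemma 4.2 this is lower semicontinuous in $\nu$.

We have $f_t\ge(1-\varepsilon_k)p_\theta$ and $(1-\varepsilon_k)^{2^{k+2}}\ge1/2$. So $E_\theta\le2E_t$ on non-negative functions of the first $2^{k+2}$ observations. With lemma 3.2, this gives
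$$L(t,\nu)\le4\cdot2^{ak}E_t\Big[\mathbf 1_{A_k}\max_{n\in I_k}H(F_t,B_n)\Big]+2^{(a-1)k}.$$

Let $\nu$ be carried by a finite subset of $S$. For each $i$, apply proposition 3.1 to $\Pi$, the range $I_i$, the event $A_i$ and the estimator $\tilde G_i$. On the left, keep only the points $t=(\theta,k)\in S$ with $k=i$. Multiplying by $2^{ai}$ and summing over $i$, we get
$$\int L(t,\nu)\,\nu(dt)\le\int\Big(2^{(a-1)k}+8\sum_{i\ge0}2^{ai}E_t\big[\mathbf 1_{A_i}H(F_t,\tilde G_i)\big]\Big)\Pi(dt). \tag{9}$$

We split the inner sum in two. Suppose first that $t=(o,0)$, or that $t\in S$ and $k<l(i)$. In the second case $i>i_k$, so in both cases $H(P_\theta,\mu)\le i$. By (5) and (8), these terms add up to at most
$$\sum_{i\ge0}2^{ai}e^{-2^{i/2}/8}(2i+4+2^i)\le C .$$
For the other terms use (4), (8) and (7), with $j=j(i)=\min\{(i-1)_+,k\}$. They add up to at most
$$\sum_{i\ge0}2^{ai}e^{-2^{i-k}/8}\Big(r_{j(i)}(\theta)+2^{-j(i)}+2^{-i}(1+4^{i-k})\Big)\le C\sum_{j=0}^k2^{aj}\big(r_j(\theta)+2^{-j}\big).$$
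To check the last bound, drop the exponential for $i\le k$. For $i=k+v>k$, use $\sum_v2^{(a+1)v}e^{-2^v/8}<\infty$.

Thus there is $C_1\ge1$, depending only on $a$, such that (3) holds with
$$\beta=C_1,\qquad c(\theta,k)=C_1\sum_{j=0}^k2^{aj}\big(r_j(\theta)+2^{-j}\big).$$

*The fixed point.* Since $c(\theta,k)\ge2^k$, the index $k$ is bounded on each level set of $c$. These sets are therefore relatively compact. Lemma 4.1 provides a prior $\Pi=\delta_{(o,0)}+\nu$, of mass at most $1+C_1$, such that
$$E_\theta\Big[\mathbf 1_{A_k}\max_{n\in I_k}H(P_\theta,B_n)\Big]\le2C_1\sum_{j=0}^k2^{a(j-k)}\big(r_j(\theta)+2^{-j}\big),\qquad(\theta,k)\in S. \tag{10}$$

*The choice of the sets $Z_l$.* It remains to bound the loss outside $A_k$. Let $W_n=m_n(X_1^n)/\prod_{j\le n}p_\theta(X_j)$, so that $E_\theta W_n\le1+C_1$. As $m_{n+1}\ge e^{-(n+1)}$,
$$H(P_\theta,B_n)\le H(P_\theta,\mu)+n+1+\sum_{j\le n}\log p_\theta(X_j)+\log W_n .$$
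Write $n'=2^{k+2}$. For any event $E$ of probability at most $\eta$, and any $\lambda>0$, it follows that
$$E_\theta\Big[\mathbf 1_E\max_{n\in I_k}H(P_\theta,B_n)\Big]\le\eta\big(H(P_\theta,\mu)+n'+1+2n'\lambda\big)+n'\Big(E_\theta(\log p_\theta(X_1)-\lambda)_++(1+C_1)e^{-\lambda}\Big).$$
By (1) we can choose first $\lambda$, and then $\eta=\eta_k\in(0,2^{-ak}]$, so that the right hand side is at most $2^{-k}$ for all $\theta\in\Theta_{2^{k+1}}$. The numbers $\eta_k$ depend neither on $\nu$ nor on the sets $Z_l$.

We may therefore choose these sets beforehand so that
$$2^kP_\theta(Z_{l(k)})\le\eta_k\qquad\text{for all }k\text{ and all }\theta\in\Theta_{2^{k+1}}.$$
Indeed, each $l$ equals $l(k)$ for finitely many $k$, and the densities of a tame set are uniformly integrable. So it is enough that $\mu(Z_l)$ be below a prescribed positive number for each $l$. We take $Z_l=\bigcup_{j\ge l}Z'_j$, where $\mu(Z'_j)>0$ tends to zero fast enough. With this choice $A_k^c$ has probability at most $\eta_k$, and removing $\mathbf 1_{A_k}$ from (10) costs at most $2^{-k}$.

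Finally let $2^k\le N<2^{k+1}$ and $\theta\in\Theta_N$. We may assume that $\langle R(\theta)\rangle_N<\infty$. Then $(\theta,k)\in S$ and $\{N,\dots,2N\}\subset I_k$. Since $a\ge2$,
$$\sum_{j=0}^k2^{a(j-k)}\big(r_j(\theta)+2^{-j}\big)\le C\Big(\langle R(\theta)\rangle_N+\frac1N\Big).$$
This proves (2). □

## 6. Small redundancy and large risk: a counter example

A prior with small redundancy, or even with a large atom at the truth, need not satisfy (2). The example rests on Shamir's secret sharing scheme [15].

Let $\mathbb F$ be a field with $q$ elements, and let $U$ be the uniform distribution on $\mathbb F^2$. For each polynomial $h$ of degree less than $N$, let $P_h$ be uniform on the graph of $h$. Give prior mass $1/2$ to $U$, and spread the other half evenly over the $P_h$. The risks at $U$, summed over all sample sizes, are at most $\log2$.

Draw $N$ observations from $U$. With probability at least $1-N^2/q$ their abscissae are distinct. Exactly one polynomial $h$ then fits them, and its posterior odds against $U$ are $q^{-N}q^{-N}/q^{-2N}=1$. Hence $B_N=(U+P_h)/2$, and
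$$H(U,B_N)=\Big(1-\frac1q\Big)\log2-\frac1q\log\frac{1+q}2 .$$
When $q\to\infty$, the risk at size $N$ therefore tends to $\log2$: the whole redundancy is spent at one sample size. The progressive mixture of the same prior has risk at most $\log2/(N+1)$ at $U$.

## 7. Model selection and adaptive minimax priors

Let $(Q_m^K)_{m,K\in\mathbb N}$ be estimators, where $Q_m^K$ uses $K$ observations, and let $\pi$ be a probability on $\mathbb N$. Put $R_{m,n}(\theta)=E_\theta H(P_\theta,Q_m^{\lfloor n/2\rfloor})$. By (6), the progressive mixture with $K=\lfloor n/2\rfloor$ has risk at most $R_{m,n}(\theta)+2n^{-1}\log(1/\pi(m))$. The weighted mean of the sequence $1/n$ is at most $1/N$. Theorem 2.1 therefore gives a Bayesian form of Catoni's oracle inequality.

**Theorem 7.1.** *Let $\Theta_1\subset\Theta_2\subset\cdots$ be tame. There is a prior such that, for all $N\ge1$ and $\theta\in\Theta_N$,*
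$$E_\theta\max_{N\le n\le2N}H(P_\theta,B_n)\le C\inf_{m}\Big\{\langle R_m(\theta)\rangle_N+\frac{1+\log(1/\pi(m))}N\Big\}.$$

When $Q_m$ is a fixed distribution, the first term is at most $H(P_\theta,Q_m)$.

We now remove the tameness assumption for minimax risks. For a set $\mathcal P$ of distributions dominated by $\mu$, put
$$\rho_n(\mathcal P)=\inf_{Q_n}\sup_{P\in\mathcal P}E_PH(P,Q_n),\qquad n\ge0 .$$

**Lemma 7.1.** *Let $\mathcal P_1,\mathcal P_2,\dots$ satisfy $\rho_0(\mathcal P_m)<\infty$ and $\lim_n\rho_n(\mathcal P_m)=0$. Then $\mu$ can be replaced by an equivalent probability for which each $\mathcal P_m$ is relatively compact in $L^1$ and satisfies (1).*

*Proof.* Consider one model. Choose $Q_0$ with $H(P,Q_0)\le\rho<\infty$ on it, and estimators $Q_n$ with risks at most $\delta_n$, where $0<\delta_n\to0$. Put $\Lambda=4(n\rho+1)$. For $P$ in the model, let $E$ be the event $\sum_{j\le n}\log(p/q_0)(X_j)\le\Lambda$. The positive part of this sum has mean at most $n\rho+1$, so $P^{\otimes n}(E)\ge3/4$. On $E$ we have $Q_0^{\otimes n}\ge e^{-\Lambda}P^{\otimes n}$.

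By the inequalities of Pinsker and Markov, the event $\|q_n-p\|_1^2\le8\delta_n$ has $P^{\otimes n}$-probability at least $3/4$. Its $Q_0^{\otimes n}$-probability is thus at least $e^{-\Lambda}/2$. Such events are disjoint for densities more than $2\sqrt{8\delta_n}$ apart. Hence the model is totally bounded in $L^1$.

Let $\mu_n$ be the mean of $Q_n$ under $Q_0^{\otimes n}$, and let $Q'$ be its mean under $P^{\otimes n}(\cdot\mid E)$. Then $Q'\le2e^\Lambda\mu_n$, and $H(P,Q')\le2\delta_n$ by convexity. Since $z(\log(z/u)-1)_+\le\varphi(z,u)$,
$$\int\Big(\log\frac{dP}{d\mu_n}-\Lambda-2\Big)_+dP\le2\delta_n .$$
So (1) holds for every reference probability which is larger than a positive multiple of each $\mu_n$. We take a convex combination, with positive weights, of $\mu$ and of the measures $\mu_n$ of all the models. □

Take for $\Theta$ the $L^1$-closure of $\bigcup_m\mathcal P_m$, and put $\Theta_N=\bigcup_{m\le N}\mathcal P_m$. Apply theorem 7.1 with $\pi(m)=1/(m(m+1))$, $m\ge1$, to estimators $Q_m^K$ which are minimax on $\mathcal P_m$ up to $1/(K+1)$. We obtain the following result.

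**Theorem 7.2.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be any models whose minimax risks $\rho_n(\mathcal P_m)$, $n\ge0$, are finite and tend to zero. There is one prior such that, for all $m\ge1$ and all $N\ge m$,*
$$\sup_{P\in\mathcal P_m}E_PH(P,B_N)\le C\Big(\frac1{N^2}\sum_{n=1}^Nn\,\rho_{\lfloor n/2\rfloor}(\mathcal P_m)+\frac{\log(m+1)}N\Big),$$
*where $C$ is universal.*

*Remark 7.1.* Suppose that $\rho_n(\mathcal P_m)$ is of order $n^{-s}(\log n)^u$, with $s<1$, or with $s=1$ and $u\ge0$. Then the bound is $O(\rho_N(\mathcal P_m))$, which is the minimax rate.

## 8. Posterior concentration for an arbitrary distance

Let $d\le1$ be a continuous pseudo-distance on $\Theta$. After truncation, it may be a supremum norm, the error on a functional, or the error on the parameter of an inverse problem. Extend it by $d(o,\theta)=1$. Let $\Pi_n$ be the posterior distribution of the component $\theta$ of $t$, and put
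$$D_n(\theta)=\int d(\theta,\theta')\,\Pi_n(d\theta').$$

**Theorem 8.1.** *Let $\Theta_1\subset\Theta_2\subset\cdots$ be tame. Assume that some $\Theta$-valued estimators satisfy $E_\theta\,d(\hat\theta_n,\theta)^2\le s_n(\theta)$, where $s_n(\theta)\le1$ is non-increasing in $n$. There is a prior of the form used in section 5 such that, for all $N\ge1$ and $\theta\in\Theta_N$,*
$$E_\theta\max_{N\le n\le2N}D_n(\theta)^2\le C\big(\langle s(\theta)\rangle_N+N^{1-a}\big).$$

*Proof.* Draw $t=(\theta,k)$ from a normalised prior, and put $Y=\mathbf 1_{A_i}d(\theta,\hat\theta_{2^i})$. For $n\ge2^i$, the triangle inequality gives $\mathbf 1_{A_i}D_n(\theta)\le Y+E(Y\mid X_1^n)$. By Doob's $L^2$ inequality,
$$\int E_t\Big[\mathbf 1_{A_i}\max_{n\in I_i}D_n(\theta)^2\Big]\Pi(dt)\le9\int E_t\big[\mathbf 1_{A_i}d(\theta,\hat\theta_{2^i})^2\big]\Pi(dt). \tag{11}$$

Let $S=\{(\theta,k):\theta\in\Theta_{2^{k+1}}\}$ and $L(t,\nu)=2^{ak}E_\theta[\mathbf 1_{A_k}\max_{n\in I_k}D_n(\theta)^2]$. Repeat the proof of (9), with (11) in place of proposition 3.1, and then use (4) and (5). This gives
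$$\int L(t,\nu)\,\nu(dt)\le C+C\int\Big(1+\sum_{i\ge0}2^{ai}e^{-2^{i-k}/8}s_{2^i}(\theta)\Big)\nu(dt).$$
As $s_n$ is non-increasing, (3) holds with $c(\theta,k)=C\big(2^k+\sum_{j\le k}2^{aj}s_{2^j}(\theta)\big)$. Lemmas 4.1 and 4.2 give a prior with $L\le2c$ on $S$.

The event $A_k^c$ adds at most $\eta_k\le2^{-ak}$ to the risk, because $D_n\le1$. To conclude, note that $2^{aj}s_{2^j}\le C\sum_{2^{j-1}<n\le2^j}n^{a-1}s_n$. □

*Remark 8.1.* Since $a$ may be as large as we wish, any polynomial rate attained by an estimator is a rate of posterior concentration. The rate may depend on $\theta$, so adaptive rates carry over too.

## 9. Priors carried by the model

For minimax rates we can do without the contamination, at the price of a logarithmic factor for the Kullback risk and an iterated logarithm for a distance. In this section $\Theta$ is compact. We need neither (1) nor any assumption on $\mu$. Put $J_k=\{2^k,\dots,2^{k+1}\}$.

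**Theorem 9.1.** *Let $(\rho_n)$ be a positive sequence.*

*(i) Assume that some estimators satisfy $E_\theta H(P_\theta,Q_n)\le\rho_n$ for all $\theta$ and $n$. For any positive weights with $\sum_kw_k\le1$, there is a prior on $\Theta$ such that*
$$\sup_{\theta\in\Theta}\ E_\theta\sum_{k\ge0}\frac{w_k}{\rho_{2^k}}\max_{n\in J_k}H(P_\theta,B_n)\le4 .$$

*(ii) Let $d$ be a continuous pseudo-distance. Assume that some estimators satisfy $P_\theta^{\otimes n}(d(\hat\theta_n,\theta)>\rho_n)\le1/4$ for all $\theta$ and $n$. For $k\ge6$ put $v_k=\lceil32\log k\rceil$ and $\tau_k=\rho_{\lfloor2^k/v_k\rfloor}$. There is a prior on $\Theta$ such that*
$$\sup_{\theta\in\Theta}\ E_\theta\sum_{k\ge6}k^2\max_{n\in J_k}\Pi_n\{\theta':d(\theta,\theta')>7\tau_k\}^2\le18 .$$

*Remark 9.1.* In (ii), the posterior concentrates almost surely for every $\theta$, at the rate $\rho$ evaluated at a sample size of order $n/\log\log n$. When $\rho_n$ is of order $n^{-1/2}$, this is the rate of the law of the iterated logarithm.

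*Proof.* Let $\nu_0$ be a discrete probability with full support in $\Theta$. If its density $m_n$ vanishes on a set, that set is $P_\theta^{\otimes n}$-null for a dense set of $\theta$, and hence for all $\theta$. So lemma 4.2 applies to the priors $\nu_0+\nu$.

For (i), let $L(\theta,\nu)$ be the expectation in the statement. Proposition 3.1 gives $\int L(\theta,\nu)\,\nu(d\theta)\le2+2\nu(\Theta)$. Apply lemma 4.1 with $\beta=c=2$.

For (ii) we use the median device of Nemirovsky and Yudin [12], in the metric form found in [11]. Compute the estimator on $v_k$ disjoint blocks of size $\lfloor2^k/v_k\rfloor$ among the first $2^k$ observations. Let $\tilde\theta$ be the first estimate within $2\tau_k$ of more than half of the estimates, or the first estimate if there is none. By Hoeffding's inequality, more than half of the estimates are within $\tau_k$ of $\theta$, except with probability at most $e^{-v_k/8}\le k^{-4}$. Hence $Y=\mathbf 1(d(\tilde\theta,\theta)>3\tau_k)$ has mean at most $k^{-4}$.

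For $n\in J_k$ put
$$D'_n(\theta)=\int\min\{1,(d(\theta,\theta')/\tau_k-6)_+\}\,\Pi_n(d\theta').$$
It is at least the posterior mass in the statement. When $\theta$ is drawn from the prior, $D'_n(\theta)\le Y+E(Y\mid X_1^n)$. Let $L(\theta,\nu)=E_\theta\sum_{k\ge6}k^2\max_{n\in J_k}D'_n(\theta)^2$. As in (11),
$$\int L(\theta,\nu)\,\nu(d\theta)\le9\sum_{k\ge6}k^{-2}\,(1+\nu(\Theta))\le9+9\nu(\Theta).$$
Apply lemma 4.1 with $\beta=c=9$. □

## 10. Conclusion

Averaging over the sample size is needed to turn a given mixture code into a good estimator, but it is not needed if we may choose the prior. At the level of rates, one exchangeable distribution predicts as well as any countable family of estimators, at all sample sizes and throughout any tame set. When a Bayesian estimator misses an achievable rate in this setting, another prior attains it.

Three questions remain open. We do not know whether a single prior can satisfy the oracle inequality of [3] with leading constant one. We do not know whether the logarithmic factors of section 9 can be removed for priors carried by the model. Nor do we know for which families such a prior can be computed as efficiently as a mixture of trees.
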